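# Uniform Stability of Nonlinear Circuits under Arbitrary Wiring Forces Passivity with Linear Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterise the families of nonlinear devices that are uniformly stable however they are wired together under Kirchhoff's laws. The devices are globally Lipschitz state-space systems with strongly monotone feedthrough, with common constants. All their circuits are globally exponentially stable, with a common overshoot and decay rate, if and only if the devices are strictly dissipative with respect to one dynamic supply rate $(M_1u)^\top(M_2y)$, where $M_1$ and $M_2$ are rational, stable and stably invertible. The classical passivity theorem with multipliers is thus exact for this problem, and non-quadratic supply rates certify nothing more. If the wiring may be switched, constant multipliers are exact, and for scalar ports the condition is ordinary strict passivity. An input-output version is proved for causal time-invariant operators whose circuits are well-posed. The Zames–Falb test is shown to be exact for a uniform gain bound over circuits of monotone resistors and copies of a stable, stably invertible linear one-port with positive feedthrough. The results rest on a converse of Tellegen's theorem.

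## 1 Introduction

Dissipativity (Willems, 1972) allows the stability of a large system to be deduced from properties of its parts (Moylan and Hill, 1978; Arcak et al., 2016). Its model case is the electrical circuit. Wires conserve power (Tellegen, 1952), so strictly passive devices may be connected in any number and in any topology without loss of stability. Many devices are not passive, and much effort has gone into weaker local conditions that retain a guarantee independent of the size of the network (Lestas and Vinnicombe, 2006; Pates and Mallada, 2019). Huang et al. (2026) give a recent account for power electronics.

The oldest relaxation asks for passivity after filtering by stable and stably invertible multipliers (Zames and Falb, 1968; Desoer and Vidyasagar, 1975). Later theories admit integral quadratic constraints (Megretski and Rantzer, 1997) and quadratic dynamic supply rates (Chellaboina et al., 2005; Willems and Takaba, 2007; Scherer and Veenman, 2018; Repasova and van Waarde, 2026). Khong, Chen and Lanzon (2025) regard the classical multipliers as restrictive and allow the supply rate to be generated by an arbitrary causal nonlinear operator. They give sufficient conditions for a loop of two systems and name large-scale networks as a direction for further work. This raises the question of how general a supply rate has to be if it is to certify stability in every topology.

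Known converse results do not answer it. In the converse passivity and IQC theorems of Colgate and Hogan (1988), Khong and van der Schaft (2018) and Khong and Kao (2021), the environment ranges over a class defined by a quadratic constraint that is given in advance. The results of Iwasaki and Hara (1998) and Jokić and Nakić (2019) do produce a quadratic constraint, but from linear systems. When the devices are nonlinear and meet only one another, there is no evident source of quadratic structure.

This paper shows that the wires supply that structure. For Lipschitz devices with strongly monotone feedthrough, uniform exponential stability of all circuits is equivalent to strict passivity with one pair of classical rational multipliers (Theorem 2). The circuits contain no transformers and no test loads. Neither reachability nor detectability is assumed, and the storage functions obtained are continuously differentiable. Under switched wiring the multipliers become constant (Theorem 3). In particular, such a device with scalar ports must be strictly passive if it is uniformly stable when switched among copies of itself. The main tool is Theorem 1, by which every quadratically bounded inequality that follows from Kirchhoff's laws on all graphs follows from a single bilinear Tellegen identity.

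Section 2 introduces circuits and bilinear supply rates. Section 3 contains the main results, and Section 4 specialises them. Section 5 treats input-output stability and Zames–Falb multipliers. Section 6 gives an example and Section 7 concludes.

*Notation*: The Euclidean norm is $|\cdot|$. Hilbert spaces are real, and an operator on $H$ acts componentwise on $H^r$. The spaces $\mathbf L_2$ and $\mathbf L_{2e}$ consist of the square-integrable and locally square-integrable signals on $[0,\infty)$, extended by zero to negative times when needed. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm, with a subscript $T$ for the interval $[0,T]$.

An *LTI multiplier* is a bounded translation-invariant linear operator $M$ on $\mathbf L_2(\mathbb R;\mathbb R^m)$, identified with its frequency response. Its compression to $\mathbf L_2$ is $\mathcal T_M$. A square real-rational matrix is *bistable* if it and its inverse are proper with all poles in the open left half-plane. Finally, $M^\sim(s)=M(-s)^\top$.

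## 2 Circuits and Bilinear Dynamic Supply Rates

Fix $m\ge1$. A *port* carries a voltage and a current in $\mathbb R^m$. Ordinary wires have $m=1$, while $m>1$ covers polyphase connections. A *device* with $r$ ports is a system

$$
\Sigma:\quad \dot x=f(x,u),\qquad y=h(x,u), \tag{1}
$$

with state $x\in\mathbb R^n$, voltages $u\in(\mathbb R^m)^r$ and currents $y\in(\mathbb R^m)^r$. A *library* $\mathscr L$ is a nonempty, possibly infinite, set of devices. The numbers $n\ge0$ and $r\ge1$ may vary over the library.

**Assumption 1.** There are $L,\mu>0$ such that, for every device in $\mathscr L$, the maps $f$ and $h$ vanish at the origin, are globally $L$-Lipschitz, and satisfy

$$
(h(x,u)-h(x,u'))^\top(u-u')\ge\mu|u-u'|^2\qquad\text{for all }x,u,u'.
$$

The last condition concerns only the instantaneous response. It makes the algebraic equations of every circuit solvable, and it does not imply passivity.

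A *graph* is a finite directed multigraph, with self-loops allowed. Its incidence matrix $\Gamma$ has one column per branch, with $+1$ at the tail and $-1$ at the head. The column of a self-loop is zero.

**Definition 1 (Kirchhoff pair).** Let $H$ be a Hilbert space and consider a graph with $b$ branches. Then $(u,y)\in H^b\times H^b$ is a *Kirchhoff pair* if $\Gamma y=0$ and $u=\Gamma^\top p$ for some vector $p$ of $H$-valued node potentials.

**Lemma 1** (Tellegen, 1952; Penfield et al., 1970)**.** *If $(u,y)$ is a Kirchhoff pair and $M$ is a linear operator on $H$, then $\langle u,My\rangle=0$.*

*Proof.* We have $\langle\Gamma^\top p,My\rangle=\langle p,M\Gamma y\rangle=0$. $\square$

**Definition 2 (Circuit).** A *circuit* over $\mathscr L$ consists of finitely many copies of devices in $\mathscr L$ and a graph whose branches are their ports. With $x,u,y$ denoting the stacked variables, its equations are (1) and

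$$
\big(u(t)-w_1(t),\;y(t)-w_2(t)\big)\ \text{ is a Kirchhoff pair in }\mathbb R^m\text{ for almost all }t. \tag{2}
$$

Here $w=(w_1,w_2)\in\mathbf L_{2e}$ collects series voltage sources and parallel current sources.

Two circuits with a single device will be used repeatedly. In the *short circuit* every port is a self-loop, so (2) reads $u=w_1$. In the *open circuit* the ports are disjoint edges, so (2) reads $y=w_2$.

Let $M_1,M_2$ be stable proper $m\times m$ rational matrices with minimal realisations $(A_k,B_k,C_k,D_k)$. Attaching a copy of each to every port defines the dynamic supply rate

$$
\dot z_1=A_1z_1+B_1u,\quad \dot z_2=A_2z_2+B_2y,\quad \xi=(C_1z_1+D_1u)^\top(C_2z_2+D_2y). \tag{3}
$$

**Definition 3 (Strict passivity with multipliers).** The library is *strictly passive with multipliers* $(M_1,M_2)$ if there are $\alpha,\beta>0$ such that every device has a $C^1$ function $S$ of $\chi=(x,z_1,z_2)$ satisfying

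$$
\alpha|\chi|^2\le S(\chi)\le\beta|\chi|^2,\qquad \dot S\le\xi-\alpha\big(|\chi|^2+|u|^2+|y|^2\big) \tag{4}
$$

for all $\chi$ and $u$, where $\dot S$ is taken along (1) and (3).

In the terminology of Khong et al. (2025), each device is then very strictly and state strictly dissipative, with the filters in (3) as the auxiliary system. The choice $M_1=M_2=I$ gives ordinary strict passivity. The negative imaginary supply rate $u^\top\dot y$ has the same bilinear form with an improper filter.

## 3 Main Results on Circuit Stability

### 3.1 Definitions and Preliminaries

**Definition 4.** The library is *uniformly exponentially stable* if there are $\kappa,\lambda>0$ such that every circuit over it with $w=0$ satisfies $|x(t)|\le\kappa e^{-\lambda t}|x(0)|$ for all $x(0)$ and all $t\ge0$.

**Lemma 2.** *Under Assumption 1, every circuit has a unique solution for each $x(0)$ and $w\in\mathbf L_{2e}$, depending causally on $w$. If the library is also uniformly exponentially stable, there is $C_0>0$ such that all solutions of all circuits satisfy*

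$$
\|(x,u,y)\|_T^2\le C_0\big(|x(0)|^2+\|w\|_T^2\big)\qquad\text{for all }T>0. \tag{5}
$$

*Proof.* The stacked maps $f,h$ satisfy Assumption 1 with the same constants. Let $\mathcal V$ be the range of $\Gamma^\top\otimes I_m$. Condition (2) says that $u=w_1+v$ with $v\in\mathcal V$, and that $h(x,w_1+v)-w_2$ has zero projection onto $\mathcal V$. This equation is Lipschitz and strongly monotone in $v$, so it has a unique solution. Its increments satisfy $\mu|\Delta v|\le L|(\Delta x,\Delta w_1)|+|\Delta w_2|$. Thus $\dot x,u,y$ are Lipschitz functions of $(x,w)$ that vanish at the origin, with a constant independent of the circuit. This proves the first claim.

Choose $\tau>0$ with $\kappa e^{-\lambda\tau}\le\frac12$. Comparison with the unforced solution by Grönwall's inequality gives

$$
|x(t+s)|\le\kappa e^{-\lambda s}|x(t)|+C\|w\|_{\mathbf L_2[t,t+\tau]},\qquad 0\le s\le\tau,
$$

with $C$ independent of the circuit. Taking $s=\tau$ bounds $\sum_k|x(k\tau)|^2$ by a constant times $|x(0)|^2+\|w\|^2$. The same inequality then bounds $\|x\|^2$, and hence $\|(u,y)\|^2$. Setting $w=0$ after time $T$ gives (5). $\square$

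**Lemma 3.** *Let $M$ be an LTI multiplier. Let $\mathcal G$ be a set of pairs $(u,y)$ of $(\mathbb R^m)^r$-valued $\mathbf L_2$ signals whose two coordinate projections are both onto. If $\langle u,My\rangle\ge\|u\|^2+\|y\|^2$ on $\mathcal G$, then $\mathcal T_M$ is invertible and $\|\mathcal T_M^{-1}\|\le\frac12$.*

*Proof.* Given $y\ne0$, choose $(u,y)\in\mathcal G$. Then $u\neq0$ and

$$
\|u\|\|\mathcal T_My\|\ge\|u\|^2+\|y\|^2\ge2\|u\|\|y\|.
$$

Hence $\|\mathcal T_My\|\ge2\|y\|$. In the same way $\|\mathcal T_M^*u\|\ge2\|u\|$ for every $u$. $\square$

The next lemma produces smooth storage functions. It averages finite-horizon versions of Willems' available storage and then mollifies. See Rosier and Sontag (2000) for related smoothing results.

**Lemma 4.** *Let $\dot\chi=g(\chi,u)$, with $g$ globally Lipschitz and $g(0,0)=0$. Let $s(\chi,u)$ be the inner product of two globally Lipschitz maps that vanish at the origin. Suppose that, for some $c,C>0$, all trajectories satisfy*

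$$
c\big(|\chi(\tau)|^2+\|(\chi,u)\|_\tau^2\big)\le C|\chi(0)|^2+\int_0^\tau s(\chi,u)\,dt\qquad\text{for all }\tau\ge0. \tag{6}
$$

*Then there is a $C^1$ function $S$ with $\frac c4|\chi|^2\le S\le4C|\chi|^2$ and $\nabla S^\top g\le s-\frac c8|(\chi,u)|^2$.*

*Proof.* Put $\ell=s-\frac c2|(\chi,u)|^2$. For $\theta\ge0$ define

$$
V_\theta(\chi_0)=\sup\Big\{c|\chi(\tau)|^2-\int_0^\tau\ell\,dt\ :\ \chi(0)=\chi_0,\ 0\le\tau\le\theta,\ u\in\mathbf L_{2e}\Big\}.
$$

By (6), the objective is at most $C|\chi_0|^2-\frac c2\|u\|_\tau^2$. Hence $c|\chi_0|^2\le V_\theta(\chi_0)\le C|\chi_0|^2$, and only inputs with $\|u\|_\tau^2\le(2C/c)|\chi_0|^2$ matter.

Let $\Theta=4C/c$. Applying such an input from two initial states and using Grönwall's inequality gives a constant $\Lambda$ with

$$
|V_\theta(\chi)-V_\theta(\chi')|\le\Lambda(|\chi|+|\chi'|)|\chi-\chi'|,\qquad 0\le\theta\le\Theta .
$$

Since $V_\theta$ is nondecreasing in $\theta$, we may set $W=\Theta^{-1}\int_0^\Theta V_\theta\,d\theta$, and $W$ inherits these bounds. Concatenation of inputs gives $V_\theta(\chi(t))\le V_{\theta+t}(\chi_0)+\int_0^t\ell$. Averaging over $\theta$ yields

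$$
W(\chi(t))\le W(\chi_0)+\frac{tC}{\Theta}|\chi_0|^2+\int_0^t\ell .
$$

Take $u$ constant and let $t\to0$. Wherever $W$ is differentiable, and so almost everywhere,

$$
\nabla W(\chi)^\top g(\chi,u)\le s(\chi,u)-\tfrac c4|(\chi,u)|^2\quad\text{for all }u,\qquad |\nabla W(\chi)|\le2\Lambda|\chi|. \tag{7}
$$

Let $\varrho$ be a smooth probability density supported in the unit ball. For $0<\delta<\frac12$ put $\chi_\eta=\chi+\delta|\chi|\eta$ and $S(\chi)=\int W(\chi_\eta)\varrho(\eta)\,d\eta$. Then $S$ has the stated bounds and is smooth away from the origin, where

$$
\nabla S(\chi)^\top v=\int\nabla W(\chi_\eta)^\top\Big(v+\delta\eta\,\frac{\chi^\top v}{|\chi|}\Big)\varrho(\eta)\,d\eta .
$$

Thus $|\nabla S|=O(|\chi|)$, so $S$ is $C^1$. Take $v=g(\chi,u)$ and apply (7) at $\chi_\eta$. Since $|\chi_\eta-\chi|\le\delta|\chi|$, the total error is at most a constant times $\delta|(\chi,u)|^2$. A small $\delta$ completes the proof. $\square$

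We also use two classical theorems.

- **Markov–Kakutani.** A commuting family of continuous affine self-maps of a nonempty compact convex set in a Hausdorff topological vector space has a common fixed point (Dunford and Schwartz, 1958, Sec. V.10).
- **Canonical factorisation.** Let $M$ be square, real-rational and proper, with no poles on the imaginary axis. If $\mathcal T_M$ is invertible, then $M=M_1^\sim M_2$ with $M_1,M_2$ bistable (Gohberg and Krein, 1960; Bart et al., 2010). The factors can be taken real, because the normalisation $M_2(\infty)=I$ makes them unique.

### 3.2 A Converse of Tellegen's Theorem

Let $H$ be a Hilbert space. Let $\mathscr T$ be any set of triples $(u,y,c)$ with $u,y\in H^r$ and $c\in\mathbb R$, where $r$ may depend on the triple. One may think of $(u,y)$ as a waveform of a device and of $c$ as the dissipation to be certified on it.

A *labelled pair* is a Kirchhoff pair in $H$ together with disjoint ordered groups of branches. Each group is labelled by a triple in $\mathscr T$ whose $(u,y)$ equals the values on that group. A triple may be used many times. Branches in no group are called *free*.

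**Theorem 1.** *For $K\ge0$ the following are equivalent.*

*(i) Every labelled pair, on every graph, satisfies*

$$
\sum_{\text{groups}}c\ \le\ K\sum_{k\text{ free}}\big(\|u_k\|^2+\|y_k\|^2\big). \tag{8}
$$

*(ii) There is a linear operator $M$ on $H$ with $\|M\|\le2K$ such that $c\le\langle u,My\rangle$ for all $(u,y,c)\in\mathscr T$.*

No linearity, convexity or continuity is required of $\mathscr T$. The theorem is distinct from the textbook converse, which recovers one Kirchhoff law from the other and from orthogonality.

*Proof.* If (ii) holds, Lemma 1 gives $\sum c\le-\sum_{k\text{ free}}\langle u_k,My_k\rangle$, which implies (8). Now assume (i).

*Step 1: subdividing free branches.* A free branch carrying $(u,y)$ may be replaced by $b$ parallel paths of $a$ branches each, every new branch carrying $(u/a,y/b)$. This preserves Kirchhoff's laws. The new branches contribute $(b/a)\|u\|^2+(a/b)\|y\|^2$ to the sum in (8). The infimum of this over positive integers $a,b$ is $2\|u\|\|y\|$. Every labelled pair therefore satisfies

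$$
\sum_{\text{groups}}c\le2K\sum_{k\text{ free}}\|u_k\|\|y_k\|. \tag{9}
$$

*Step 2: a nonlinear multiplier.* We use points of $H$ as nodes, each node being its own potential. Let $\mathscr D$ be the vector space of finitely supported functions $D:H\to H$ with $\sum_pD(p)=0$. For $p,u,y\in H$ put

$$
[p,u,y]=(\mathbf 1_{\{p+u\}}-\mathbf 1_{\{p\}})\,y\ \in\mathscr D.
$$

For $p,u,y\in H^r$, let $[p,u,y]$ be the sum over components. The symbol represents a branch with head $p$, tail $p+u$, voltage $u$ and current $y$. Finitely many such branches form a Kirchhoff pair exactly when their symbols sum to zero.

For $D\in\mathscr D$ define

$$
N(D)=\inf\Big\{2K\sum_l\|u_l'\|\|y_l'\|-\sum_k\lambda_kc_k\Big\},
$$

where the infimum is over all finite representations

$$
D=\sum_l[p_l',u_l',y_l']-\sum_k\lambda_k[p_k,u_k,y_k]. \tag{10}
$$

Here $p_l',u_l',y_l'\in H$, $\lambda_k\ge0$, $(u_k,y_k,c_k)\in\mathscr T$, and the tuples $p_k$ are arbitrary. Since $D=\sum_p[0,p,D(p)]$, we have $N(D)<\infty$. Clearly $N$ is subadditive and homogeneous for positive scalars.

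We claim that $N(0)=0$. Take a representation (10) of zero and a positive integer $n$. For each $k$, place $\lfloor n\lambda_k\rfloor$ labelled copies of the group $[p_k,u_k,y_k]$. Add, as free branches,

$$
[p_k,u_k,(n\lambda_k-\lfloor n\lambda_k\rfloor)y_k]\quad\text{for each }k,\qquad [p_l',u_l',-ny_l']\quad\text{for each }l.
$$

The symbols sum to zero, so this is a labelled pair. By (9),

$$
\sum_k\lfloor n\lambda_k\rfloor c_k\le2Kn\sum_l\|u_l'\|\|y_l'\|+2K\sum_k\|u_k\|\|y_k\|.
$$

Dividing by $n$ and letting $n\to\infty$ proves the claim. It follows that $N(D)\ge-N(-D)>-\infty$, so $N$ is a real sublinear functional.

By the Hahn–Banach theorem there is a linear functional $\ell\le N$ on $\mathscr D$. It satisfies

$$
|\ell([p,u,y])|\le2K\|u\|\|y\|\quad(p,u,y\in H),\qquad \ell([p,u,y])\ge c\quad\big((u,y,c)\in\mathscr T,\ p\in H^r\big).
$$

Define $F:H\to H$ by $\langle F(p),y\rangle=\ell([0,p,y])$, using the Riesz theorem. Since $[p,u,y]=[0,p+u,y]-[0,p,y]$, the map $F$ is $2K$-Lipschitz, $F(0)=0$, and

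$$
c\le\sum_{a=1}^r\big\langle F(p_a+u_a)-F(p_a),\,y_a\big\rangle\qquad\text{for all }(u,y,c)\in\mathscr T,\ p\in H^r. \tag{11}
$$

*Step 3: a linear multiplier.* Let $\mathscr F$ be the set of all $2K$-Lipschitz maps $F$ with $F(0)=0$ that satisfy (11). It is nonempty and convex. It is a closed subset of the product, over $p\in H$, of the weakly compact balls of radius $2K\|p\|$. Hence it is compact.

For $q\in H$ let $(T_qF)(p)=F(p+q)-F(q)$. These maps are continuous and affine, and $T_qT_{q'}=T_{q+q'}$. They preserve $\mathscr F$ because (11) holds for all potentials. By the Markov–Kakutani theorem, some $F\in\mathscr F$ satisfies $F(p+q)=F(p)+F(q)$ for all $p,q$. Being Lipschitz, this $F$ is linear. Then (11) gives (ii) with $M=F^*$. $\square$

**Remark 1.** The space $\mathscr D$ is a vector-valued form of the space of Arens and Eells (1956). Linearising a Lipschitz map by averaging over translations is an idea of Lindenstrauss (1964). Here that averaging has a physical meaning: a port sees only the difference of two potentials. Step 3 is unavailable if some devices must be attached to a reference node, and no claim is made for that case.

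### 3.3 Exponential Stability

**Theorem 2.** *Under Assumption 1 the following are equivalent.*

*(i) The library is uniformly exponentially stable.*

*(ii) There are bistable $m\times m$ rational matrices $M_1,M_2$ such that the library is strictly passive with multipliers $(M_1,M_2)$.*

*Proof.* Assume (ii), consider a circuit with $w=0$, and start all filters at zero. The filters are linear and identical on all branches. Hence $(M_1u)(t)\in\mathcal V$ and $(M_2y)(t)\in\mathcal V^\perp$, with $\mathcal V$ as in Lemma 2, and the supply rates sum to zero. The sum $V$ of the storage functions satisfies $\dot V\le-(\alpha/\beta)V$. Thus $|x(t)|^2\le(\beta/\alpha)e^{-\alpha t/\beta}|x(0)|^2$, which is (i).

Now assume (i). Take $C_0$ from Lemma 2 and fix $T=2C_0+6$. Below, $C$ denotes constants that are independent of the device and of the trajectory.

*Step 1: a multiplier on one window.* Let $H=\mathbf L_2([0,T];\mathbb R^m)$. Let $\mathscr T$ consist of the triples

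$$
\big(u,\ y,\ \|(x,u,y)\|_T^2-C_0|x(0)|^2\big),
$$

taken over all trajectories on $[0,T]$ of all devices, from all initial states.

A labelled pair gives a solution of a circuit as follows. On each group, place the corresponding device with its trajectory and no sources. On a free branch carrying $(u_k,y_k)$, place one port of a new device at rest, with sources $(-u_k,-y_k)$. Any other ports of that device are self-loops without sources. Then (2) holds, and (5) is exactly (8) with $K=C_0$.

Theorem 1 gives an operator $M_T$ on $H$, with $\|M_T\|\le2C_0$, such that every device trajectory satisfies

$$
\|(x,u,y)\|_T^2-C_0|x(0)|^2\le\langle u,M_Ty\rangle_T. \tag{12}
$$

*Step 2: regularisation.* Divide $[0,T]$ into intervals $J$ of equal length $\delta$. Let $E$ be the orthogonal projection that averages over each interval, and let $Q=I-E$. Then

$$
\begin{aligned}
\langle u,M_Ty\rangle_T-\langle Eu,M_TEy\rangle_T&\le2C_0\big(\|Qu\|_T\|y\|_T+\|u\|_T\|Qy\|_T\big)\\
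&\le\tfrac14\|(u,y)\|_T^2+4C_0^2\|(Qu,Qy)\|_T^2 .
\end{aligned}\tag{13}
$$

Write $\Delta u=u(t)-u(t')$, and likewise for $x$ and $y$. Assumption 1 gives

$$
\Delta u^\top\Delta y\ge\mu|\Delta u|^2-L|\Delta u||\Delta x|,\qquad |\Delta y|^2\le L^2\big(|\Delta u|^2+|\Delta x|^2\big).
$$

Hence $|\Delta u|^2+|\Delta y|^2\le a\,\Delta u^\top\Delta y+b|\Delta x|^2$, where $a,b>0$ depend only on $L$ and $\mu$. For any two signals,

$$
\langle Qu,Qy\rangle_T=\frac1{2\delta}\sum_J\int_J\int_J\Delta u^\top\Delta y\,dt\,dt'.
$$

Also $\|Qx\|_T\le\delta\|\dot x\|_T\le\delta L\|(x,u)\|_T$. Therefore

$$
\|(Qu,Qy)\|_T^2\le a\langle Qu,Qy\rangle_T+b\delta^2L^2\|(x,u)\|_T^2. \tag{14}
$$

Choose $\delta$ so that $4C_0^2b\delta^2L^2\le\frac14$, and put $\rho=4C_0^2a$. Combining (12)–(14) gives

$$
\tfrac12\|(x,u,y)\|_T^2-C_0|x(0)|^2\le\langle u,M'y\rangle_T,\qquad M'=EM_TE+\rho Q. \tag{15}
$$

The operator $M'-\rho I=E(M_T-\rho I)E$ has a bounded integral kernel $R(t,t')$ on $[0,T]^2$. Extend $R$ by zero.

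*Step 3: a rational multiplier.* Consider a device trajectory with $x,u,y\in\mathbf L_2$. Extend it to $[-T,0)$ by solving (1) backwards with $u=0$. On that interval $|x|+|y|\le C|x(0)|$. Apply (15) on $[\tau,\tau+T]$ and integrate over $\tau\ge-T$.

Every $t\ge0$ is covered for a set of $\tau$ of length $T$. The left-hand side therefore integrates to at least

$$
\tfrac T2\|(x,u,y)\|^2-C_0\|x\|^2-C|x(0)|^2\ \ge\ 3\|(x,u,y)\|^2-C|x(0)|^2,
$$

where the norms are over $[0,\infty)$. On the right-hand side, the values of $y$ at negative times contribute at most $C|x(0)|\|u\|\le\|u\|^2+C|x(0)|^2$. By Fubini's theorem the rest equals $\langle u,\bar My\rangle$, where

$$
\bar My=\rho Ty+k*y,\qquad k(t)=\int R(t',t'-t)\,dt'.
$$

The kernel $k$ is real and integrable, so $\bar M(j\omega)$ is conjugate symmetric and continuous on $\mathbb R\cup\{\infty\}$. By Fejér's theorem, some real matrix Laurent polynomial $M$ in $(s-1)/(s+1)$ satisfies $\|M-\bar M\|\le1$. We conclude that

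$$
\|(x,u,y)\|^2\le\langle u,My\rangle+C|x(0)|^2 \tag{16}
$$

for all finite-energy trajectories of all devices.

*Step 4: factorisation.* By (5) for the short circuit, every $u\in\mathbf L_2$ produces a finite-energy trajectory from every initial state. By (5) for the open circuit, every $y\in\mathbf L_2$ occurs on a finite-energy trajectory with $x(0)=0$. Lemma 3 and (16) show that $\mathcal T_M$ is invertible. Hence $M=M_1^\sim M_2$ with $M_1,M_2$ bistable, and $\langle u,My\rangle=\langle M_1u,M_2y\rangle$.

*Step 5: storage functions.* Attach the filters (3) with arbitrary initial states, and let $u\in\mathbf L_2$. The initial states change the filter outputs by signals of norm at most $C|\chi(0)|$. So (16) and Young's inequality give

$$
\tfrac12\|(x,u,y)\|^2\le\int_0^\infty\xi\,dt+C|\chi(0)|^2 .
$$

Stability of the filters gives $\|(z_1,z_2)\|^2\le C(|\chi(0)|^2+\|(u,y)\|^2)$. Moreover, $|\chi(\tau)|^2\le|\chi(0)|^2+2\|\chi\|\|\dot\chi\|$ and $\|\dot\chi\|\le C\|(\chi,u)\|$. Thus, for some $c>0$ independent of the device,

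$$
c\big(|\chi(\tau)|^2+\|(\chi,u)\|^2\big)\le C|\chi(0)|^2+\int_0^\infty\xi\,dt\qquad\text{for all }\tau\ge0. \tag{17}
$$

We now use the classical continuation argument of multiplier theory. Given any input on $[0,\tau]$, continue it by $u=-D_1^{-1}C_1z_1$. This input is in $\mathbf L_2$ because $M_1^{-1}$ is stable, and it makes $\xi$ vanish after time $\tau$. So (17) implies (6) with $s=\xi$.

Lemma 4 gives storage functions whose constants depend only on $c$ and $C$. Since $|y|\le L|(x,u)|$, they satisfy (4) with common $\alpha,\beta$. $\square$

**Remark 2.** One pair of finite-order filters serves the whole library, even when the library is infinite and its state dimensions are unbounded. Uniformity in Definition 4 is used through (5). The theorem makes no assertion about libraries whose circuits are each stable with constants that deteriorate as the circuits grow.

## 4 Specialisation of the Main Results

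### 4.1 Switched Wiring and Passivity

In a *switched circuit*, the graph in (2) may change finitely often on each bounded time interval, while the devices keep their states. The next result shows that the benefit of dynamics in the supply rate depends on the wiring being fixed.

**Theorem 3.** *Under Assumption 1 the following are equivalent.*

*(i) The estimate of Definition 4 holds, with common constants, for all switched circuits.*

*(ii) The library is strictly passive with multipliers $(I,M)$ for some constant $M\in\mathbb R^{m\times m}$.*

*If $m=1$, one may take $M=1$, so that (ii) is ordinary strict passivity.*

*Proof.* If (ii) holds, the supply rates sum to zero at each instant by Lemma 1, and (i) follows as before.

Assume (i). The proof of Lemma 2 applies unchanged to switched circuits. In Step 1 of the proof of Theorem 2, add to $\mathscr T$ all one-port triples $(u,y,0)$ with $u=0$ on $J$ and $y=0$ off $J$, where $J\subset[0,T]$ is an interval or the complement of one. Such a branch is an ideal switch that is closed during $J$.

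Given a labelled pair, contract the closed switches and delete the open ones at each time. The other branches form a Kirchhoff pair on the resulting graph, which changes finitely often. Hence (5) again gives (8).

The resulting $M_T$ satisfies (12), and $\langle u,M_Ty\rangle_T\ge0$ for all switch triples. Replacing $u$ by $-u$ gives equality. Thus $M_T$ commutes with multiplication by the indicator of every interval, so it is multiplication by a bounded matrix function $M_T(t)$.

Skip Step 2 and take $M'=M_T$. Step 3 gives (16) with the constant matrix $M=\int_0^TM_T(t)\,dt$. Step 5, with $M_1=I$ and $M_2=M$, gives (ii).

If $m=1$, evaluate (4) at $x=0$, where $\nabla S=0$. This gives $Mu^\top h(0,u)\ge\alpha|u|^2$, so $M>0$ by Assumption 1. Divide the storage functions by $M$. $\square$

### 4.2 Non-quadratic Supply Rates and Transformers

The integral over $[0,T]$ of a general dynamic supply rate is a functional $\sigma(u,y)$ on $H\times H$, with $H=\mathbf L_2([0,T];\mathbb R^m)$. For use in arbitrary circuits, its sum over the branches should never be positive.

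**Corollary 1.** *Let $\sigma:H\times H\to\mathbb R$ satisfy $\sigma(u,y)\ge-K(\|u\|^2+\|y\|^2)$ for some $K\ge0$. Then $\sum_k\sigma(u_k,y_k)\le0$ for all Kirchhoff pairs if and only if $\sigma(u,y)\le\langle u,My\rangle$ on $H\times H$ for some bounded linear $M$. If all the sums vanish, then $\sigma(u,y)=\langle u,My\rangle$.*

*Proof.* Sufficiency is Lemma 1. For necessity, the triples $(u,y,\sigma(u,y))$ satisfy (8), so Theorem 1 applies. For the last claim, use two parallel branches carrying $(u,y)$ and $(u,-y)$. $\square$

**Corollary 2.** *Under Assumption 1, a uniformly exponentially stable library remains so when ideal transformers are allowed, that is, when $\Gamma$ in Definition 1 may be any real matrix.*

*Proof.* Theorem 2 provides multipliers. The first part of Lemma 2 and the sufficiency part of Theorem 2 hold for every real $\Gamma$. $\square$

## 5 Relations with Input-Output Multiplier Theory

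In this section a device is any causal operator $\Sigma:u\mapsto y$ on $(\mathbb R^m)^r$-valued $\mathbf L_{2e}$ signals that commutes with delays and satisfies $\Sigma0=0$. No state-space model or continuity is assumed. A circuit is *well-posed* if it has a unique solution for each $w\in\mathbf L_{2e}$, depending causally on $w$.

**Theorem 4.** *Suppose that every circuit over the library is well-posed. The following are equivalent.*

*(i) There is $\gamma$ such that $\|(u,y)\|_T\le\gamma\|w\|_T$ for all circuits, all $w$ and all $T$.*

*(ii) Every device maps $\mathbf L_2$ onto $\mathbf L_2$, and there is one LTI multiplier $M$ such that*

$$
\langle u,M\Sigma u\rangle\ge\|u\|^2+\|\Sigma u\|^2\qquad\text{for all }\Sigma\in\mathscr L,\ u\in\mathbf L_2. \tag{18}
$$

*If (i) holds, one may take $\|M\|\le2\gamma^2$.*

*Proof.* Assume (i). The short and open circuits show that each device maps $\mathbf L_2$ onto $\mathbf L_2$.

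Let $H=\mathbf L_2(\mathbb R;\mathbb R^m)$. Let $\mathscr T$ consist of all time translates $(u,y)$ of finite-energy device trajectories, with $c=\|(u,y)\|^2$. Given a labelled pair, delay it until every group is a device trajectory on $[0,\infty)$, and set the free branches to zero at negative times. Place devices at rest on the free branches as before. Then (i) gives (8) with $K=\gamma^2$.

The operators satisfying Theorem 1(ii) therefore form a nonempty convex set. It is compact in the weak operator topology and invariant under conjugation by time translations. By the Markov–Kakutani theorem it contains an LTI multiplier.

Assume (ii). By Lemma 3 and translation invariance, the compression of $M^*$ to $\mathbf L_2[T,\infty)$ has an inverse of norm at most $\frac12$. So each $u\in\mathbf L_2[0,T]$ has a unique continuation $R_Tu\in\mathbf L_2$ with $M^*R_Tu=0$ on $[T,\infty)$. Let $N_Tu$ be the restriction of $M^*R_Tu$ to $[0,T]$. The map $N_T$ is linear, with norm at most $\nu=\|M\|(1+\|M\|/2)$.

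For a device trajectory $(u,y)$, causality and (18) give

$$
\|(u,y)\|_T^2\le\langle M^*R_Tu,\Sigma R_Tu\rangle=\langle N_Tu,y\rangle_T .
$$

Sum this over a circuit. Lemma 1 gives $\langle N_T(u-w_1),y-w_2\rangle_T=0$, so

$$
\|(u,y)\|_T^2\le\nu\|(u,y)\|_T\|w\|_T+\tfrac\nu2\|w\|_T^2 .
$$

Hence (i) holds with $\gamma^2=\nu^2+\nu$. $\square$

For linear one-ports with admittances $Y$, (18) is the frequency-domain inequality $MY+Y^*M^*\ge2(I+Y^*Y)$. For $m=1$ it places all the admittances in a common half-plane at almost every frequency. Theorem 4 shows that the nonlinear form of this phase condition is necessary too.

The necessity of Zames–Falb multipliers for a single feedback loop is discussed by Carrasco et al. (2016). Kharitenko and Scherer (2024) prove exactness of such a test in discrete time for lifted loops with multivariable nonlinearities. For circuits, scalar resistors and wires are enough.

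Let $m=1$. A *monotone resistor* is a one-port $y(t)=\varphi(u(t))$, where $\varphi$ is an increasing bi-Lipschitz bijection of $\mathbb R$ with $\varphi(0)=0$. No common slope bounds are imposed.

**Corollary 3.** *Let $G$ be a scalar bistable rational admittance with $G(\infty)>0$. The following are equivalent.*

*(i) There is $\gamma$ with the following property. In every circuit of monotone resistors and copies of $G$ initially at rest, with sources only on the $G$-branches, the signals on those branches satisfy $\|(u_G,y_G)\|_T\le\gamma\|w\|_T$ for all $T$.*

*(ii) There is $\zeta\in\mathbf L_1(\mathbb R)$ with $\zeta\ge0$, $\int\zeta<1$ and $\inf_\omega\operatorname{Re}\big[(1-\hat\zeta(j\omega))G(j\omega)\big]>0$.*

*Proof.* Each circuit involves a finite library that satisfies Assumption 1, so it is well-posed.

Assume (ii) and let $M=1-\hat\zeta$. The inequality of Zames and Falb (1968) states that $\langle u,M\varphi(u)\rangle\ge(1-\int\zeta)\langle u,\varphi(u)\rangle$ for $u\in\mathbf L_2$. So a multiple of $M$ satisfies (18) for the finite library of any given circuit, and $w\in\mathbf L_2$ gives a finite-energy solution. Lemma 1 then yields

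$$
\epsilon\|(u_G,y_G)\|^2\le\langle u,My\rangle=\langle w_1,My\rangle+\langle u,Mw_2\rangle-\langle w_1,Mw_2\rangle,
$$

where $\epsilon>0$ depends only on $G$ and $\zeta$. The right-hand side involves only $G$-branches. Together with causality, this gives (i).

Assume (i). Repeat the first half of the proof of Theorem 4, with $c=0$ for resistors and with copies of $G$ on the free branches. This gives an LTI multiplier with $\operatorname{Re}(MG)\ge1$ almost everywhere and $\langle u,M\varphi(u)\rangle\ge0$ for all monotone resistors. We identify $M$ by an argument of the type used by Willems (1971).

Let $a,b\in\mathbf L_2$ be nonnegative with $ab=0$. Take $u=a-tb$ with $t>0$, and $\varphi(v)=\max(v,\delta v)$. Letting $\delta\to0$ and then $t\to\infty$ gives $\langle b,Ma\rangle\le0$. Put $A=I-M/\|M\|$. It follows that $\langle b,Aa\rangle\ge0$ for all nonnegative step functions $a,b$ on a common grid. So $A$ preserves nonnegativity, and its convolution kernel is a nonnegative measure $\pi$.

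Since $\langle u,Mu\rangle\ge0$, testing on intervals $J$ of increasing length gives

$$
\pi(\mathbb R)=\lim_{|J|\to\infty}\frac{\langle\mathbf 1_J,A\mathbf 1_J\rangle}{|J|}\le1.
$$

Finally, put $\theta(\omega)=(1-\delta)/(1+\delta^2\omega^2)$ and $\hat\zeta=\theta\hat\pi$. Then $\zeta$ is nonnegative and integrable, $\int\zeta<1$, and

$$
\operatorname{Re}[(1-\hat\zeta)G]\ge\theta/\|M\|+(1-\theta)\operatorname{Re}G .
$$

At high frequencies $\operatorname{Re}G\ge G(\infty)/2$. On bounded sets $\theta\to1$ uniformly as $\delta\to0$. A small $\delta$ gives (ii). $\square$

## 6 A Numerical Example

Let $m=1$. The library consists of all resistors $y=\varphi(u)$ with $\varphi(0)=0$ and slopes in a fixed interval $[\mu,L]\subset(0,\infty)$, and the admittance $G(s)=(s+0.1)^2/(s+1)^2$, realised as

$$
\dot x_1=-x_1+u,\qquad a=u-0.9x_1,\qquad \dot x_2=-x_2+a,\qquad y=a-0.9x_2 .
$$

Since $\operatorname{Re}G(j\sqrt{0.1})=-0.041/1.21<0$, this device is not passive. By Theorem 3, even its own copies fail to be uniformly exponentially stable under switched wiring.

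For fixed wiring take $M_1=(s+0.1)/(s+1)$ and $M_2=1$, so that $\dot z=-z+u$ and $\xi=(u-0.9z)y$. For a resistor let $S=0.9\int_0^z\varphi$, a storage function of the kind used by Khong et al. (2025) for monotone nonlinearities. Then

$$
\xi-\dot S=0.1u\varphi(u)+0.9(u-z)(\varphi(u)-\varphi(z))\ge\mu\big(0.1u^2+0.9(u-z)^2\big).
$$

For $G$, put $d=x_1-z$ and $S=0.45x_2^2+0.5d^2+0.002x_1^2$. We have $\xi=(a+0.9d)y$, $\dot d=-d$ and $\dot x_1=-0.1x_1+a$. Using $y^2\le0.1a^2+0.9(a-x_2)^2$ and Young's inequality, we obtain

$$
\xi-\dot S\ge0.03a^2+0.45(a-x_2)^2+0.595d^2+0.0002x_1^2 .
$$

Both right-hand sides are positive definite. By Theorem 2, the library is uniformly exponentially stable.

Now consider the library $\{G,G^{-1}\}$. The loop formed by one copy of each in parallel has characteristic polynomial $(s+0.1)^4+(s+1)^4$, whose roots all have real part $-0.55$. With sixteen copies of $G$ in parallel with one of $G^{-1}$, the characteristic polynomial has the factor $16(s+0.1)^4+(s+1)^4$. This has roots near $0.072\pm0.586j$. Hence no common multipliers exist, and stability of a single feedback loop cannot replace the hypothesis on all circuits.

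## 7 Conclusion

For Lipschitz devices with strongly monotone feedthrough, uniform exponential stability under arbitrary wiring was shown to be equivalent to dissipativity with a bilinear dynamic supply rate of finite order. Dynamics in the supply rate can be needed for fixed wiring and give no advantage for switched wiring. Non-quadratic supply rates give no advantage in either case. Corresponding input-output results were obtained for well-posed circuits of causal time-invariant operators.

The proofs do not give the least order of the multipliers or the size of the circuits that must be tested. It also remains to determine the exact class of supply rates for restricted topologies, such as planar circuits or networks with grounded devices.
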